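# Universal Optimality and Tight Privacy Constraints: A Short Impossibility Proof for Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy mechanism is universally optimal for a loss function if, whatever the prior, no equally private mechanism gives a Bayesian consumer a smaller expected loss. Ghosh et al. found such a mechanism for counting queries, and Brenner and Nissim ruled one out for sum queries under the 0/1 loss. Fernandes, McIver, Palamidessi and Ding proved that, for the discrete metric on three or more secrets, no strictly monotone loss function has one, at any privacy level.

We give a short proof of their theorem from the definitions. If a column of a mechanism leaves a privacy constraint slack, then splitting that column in two helps the consumer for some prior. But three secrets cannot be pairwise tight in one column. The argument needs no refinement theory, extremal mechanisms or case analysis, and it applies to every metric whose closest pairs contain an odd cycle. We also give direct proofs of the characterisation, existence and impossibility theorems that Fernandes et al. state for arbitrary metrics.

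## I. Introduction

A differentially private mechanism [1] is usually chosen before its users are known. Each user, or *consumer*, has prior beliefs about the secret and a loss function that prices mistakes. A Bayesian consumer responds to each output with the action of least expected loss. The designer would like a single mechanism that is best for all of these consumers.

Ghosh et al. [2] showed that the Geometric mechanism achieves this for counting queries and monotone losses. Brenner and Nissim [3] showed that nothing achieves it for sum queries. Fernandes et al. [4] studied the question in the setting of metric differential privacy [5].

**Definition 1 (Privacy type).** Let $(\mathcal X,d)$ be a finite metric space of secrets. A *mechanism* is a row-stochastic matrix $M$, with rows indexed by $\mathcal X$ and columns indexed by a finite or countable set of outputs. The *privacy type* $\mathcal T_{\mathcal X,d}$ consists of the mechanisms satisfying
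$$M_{x,y}\le e^{d(x,x')}M_{x',y}\qquad\text{for all }x,x',y.$$

Let $d_D$ be the metric that puts distinct points at distance $1$. For $\varepsilon>0$, the *discrete type* $\mathcal T_{\mathcal X,\varepsilon d_D}$ is the class of $\varepsilon$-locally differentially private mechanisms.

Our subject is the main impossibility theorem of [4], their Theorem 12: when $|\mathcal X|>2$ and the loss function is strictly monotone in some metric, no mechanism of the discrete type is optimal for all priors.

### A. Contributions

1. We prove this theorem for all $\varepsilon>0$ and all strictly monotone losses (Thm. 2). The whole proof is one elementary lemma (Lem. 1) followed by a parity observation.
2. The same proof covers other metrics, and losses that need not be monotone (Cor. 3).
3. We prove by an explicit inequality that no privacy type on three or more secrets has a mechanism optimal for all losses and priors (Thm. 6). This replaces a count of polytope vertices in [4].

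For completeness we also prove the characterisation and existence theorems of [4] (Thms. 4 and 5). Those two proofs condense known arguments, and the other results do not use them.

### B. Related Work

The only earlier proof of Thm. 2 that we know is that of Fernandes et al. They first show that every mechanism refines a convex sum of *kernel mechanisms*. They then develop a duality between mechanisms and loss functions, use it to reduce to kernels, and determine the optimal mechanism on two secrets. Finally they inspect four possible shapes of a kernel on three secrets. Our numbering and comparisons refer to the arXiv version of [4]; we have not compared with the extended journal version.

We keep three of their ideas: restricting the loss to a pair of secrets, extending a mechanism from a closest pair by copying a row, and finding the contradiction among three secrets. Their argument uses, without detailed proof, the fact that a non-trivial loss on two secrets detects any departure from binary randomised response. Lem. 1 proves this directly for an arbitrary mechanism, which makes the reduction to kernels unnecessary.

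Brenner and Nissim [3, §3.1] already use a prior on two secrets to force tight constraints for the 0/1 loss. They solve two linear programmes and then apply Kifer and Lin's description of maximally general mechanisms [6]. Splitting a column that has slack is a standard device, which underlies that description and the staircase mechanisms of Kairouz et al. [7]; see also Nam et al. [8]. What we add is to fix one split and vary the prior. If the split never helps, then one action stays optimal for arbitrarily large and arbitrarily small odds.

Two recent results are related to Thm. 6, where the loss function varies as well as the prior. Zhang [9] computes the exact worst-case price of universality in the discrete type, using two-action losses. In a related privacy model, Ercan [10, Prop. 28.25] shows that a most informative private channel exists exactly when the admissible posteriors form a simplex. Neither result concerns a prescribed loss function.

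### C. Organisation of the Paper

§II fixes notation, and §III contains the complete proof of the main theorem. §IV states the results for arbitrary metrics, whose proofs are in the appendix. §V gives examples.

## II. Privacy Mechanisms as Channels

### A. Bayesian consumers and universal optimality

A *loss function* is a map $\ell:\mathcal W\times\mathcal X\to\mathbb R$, where $\mathcal W$ is a set of actions. The expected loss of a Bayesian consumer with prior $\pi$ is [4], [11]
$$U_\ell(\pi,M)=\sum_y\ \min_{w\in\mathcal W}\ \sum_x\pi_xM_{x,y}\,\ell(w,x).\tag{1}$$
As in [4], minima over actions are taken to be attained, which is automatic when $\mathcal W$ is finite.

**Definition 2 (Universal optimality).** A mechanism $M\in\mathcal T_{\mathcal X,d}$ is *universally $\ell$-optimal* if $U_\ell(\pi,M)\le U_\ell(\pi,M')$ for all priors $\pi$ and all $M'\in\mathcal T_{\mathcal X,d}$. It is *universally optimal* if this holds for every $\ell$.

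### B. Columns and closest pairs

By Def. 1, each column of a private mechanism is either zero or strictly positive. We discard zero columns, since they contribute nothing to (1).

Let $\delta$ be the least distance between distinct secrets, and call $a,b$ a *closest pair* if $d(a,b)=\delta$. A mechanism belongs to $\mathcal T_{\mathcal X,d}$ whenever the entries of each column are within a factor $e^\delta$ of one another. In the discrete type, $\delta=\varepsilon$ and any two distinct secrets form a closest pair.

## III. Impossibility for Bayesian Consumers

### A. Monotone and separating loss functions

**Definition 3 (Monotone and strictly monotone losses).** Let $\rho$ be a metric on a set containing $\mathcal X$. A loss function is *monotone in $\rho$* if
$$\ell(w,x)=m\big(\rho(\alpha(w),x)\big),$$
where $m$ is non-decreasing and $\alpha$ is an injection of $\mathcal W$ into that set. It is *strictly monotone* if, in addition, $m$ is strictly increasing and every secret equals $\alpha(w)$ for some action $w$.

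The metric $\rho$ need not be related to $d$. The condition that every secret can be guessed is implicit in [4, Def. 6], and the proof there invokes it explicitly as part of strict monotonicity. The theorem is false without it (Remark 1).

**Definition 4 (Separation).** An action is *best for $x$* if it minimises $\ell(\cdot,x)$. The loss $\ell$ *separates* $a$ and $b$ if no action is best for both.

In the terminology of [4], this says that the restriction of $\ell$ to $\{a,b\}$ is non-trivial.

### B. Which constraints must an optimal mechanism meet exactly?

**Lemma 1 (Tightness).** *Let $M$ be universally $\ell$-optimal in $\mathcal T_{\mathcal X,d}$, and let $a,b$ be a closest pair separated by $\ell$. Then $M_{a,y}/M_{b,y}\in\{e^{-\delta},e^{\delta}\}$ for every output $y$.*

*Proof.* Suppose this fails at $y$, and put $p=M_{a,y}$ and $q=M_{b,y}$. Then $e^{-\delta}<p/q<e^\delta$, so we can fix $\eta\in(0,1)$ such that both numbers $(1\pm\eta)p/q$ lie in $[e^{-\delta},e^\delta]$.

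Form $M'$ from $M$ by copying row $b$ into every row other than $a$, and then splitting column $y$ in two:
$$
\begin{array}{c|cc}
 & y_+ & y_-\\ \hline
\text{row }a & (1+\eta)p/2 & (1-\eta)p/2\\
\text{every other row} & q/2 & q/2
\end{array}
$$
The rows still sum to $1$, and the entries of each column are within a factor $e^\delta$. Hence $M'\in\mathcal T_{\mathcal X,d}$.

For $s>0$ put
$$L_w(s)=s\,\ell(w,a)+\ell(w,b),\qquad \varphi(s)=\min_w L_w(s).$$
Take the prior supported on $\{a,b\}$ with $\pi_a=\kappa s/p$ and $\pi_b=\kappa/q$, where $\kappa>0$ normalises it. In (1), column $y$ contributes $\kappa\varphi(s)$, and the columns $y_\pm$ contribute $\frac\kappa2\varphi((1\pm\eta)s)$. Every other column contributes equally for $M$ and $M'$. The optimality of $M$ therefore gives
$$2\varphi(s)\le\varphi\big((1+\eta)s\big)+\varphi\big((1-\eta)s\big)\qquad\text{for all }s>0.\tag{2}$$

If $w$ attains the minimum at $s$, then the left side of (2) equals $L_w((1+\eta)s)+L_w((1-\eta)s)$. Since $L_w\ge\varphi$ everywhere, $w$ must also attain the minimum at both points $(1\pm\eta)s$.

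Choose $w$ attaining the minimum at $s=1$. By induction it attains the minimum at $(1+\eta)^k$ and at $(1-\eta)^k$ for every $k\ge0$. So for every action $w'$,
$$s\,\ell(w,a)+\ell(w,b)\le s\,\ell(w',a)+\ell(w',b)$$
holds for arbitrarily large and arbitrarily small $s>0$. Large $s$ shows that $w$ is best for $a$, and small $s$ shows that $w$ is best for $b$. This contradicts separation. ∎

### C. Impossibility results

**Theorem 2 (Impossibility for strictly monotone losses; [4, Thm. 12]).** *Let $|\mathcal X|>2$ and $\varepsilon>0$, and let $\ell$ be strictly monotone in any metric. Then no mechanism is universally $\ell$-optimal in $\mathcal T_{\mathcal X,\varepsilon d_D}$.*

*Proof.* An action $w$ is best for $x$ exactly when $\alpha(w)=x$, so $\ell$ separates any two distinct secrets. Suppose that $M$ is universally $\ell$-optimal. Take any output $y$ and any three distinct secrets $a,b,c$. By Lem. 1,
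$$1=\frac{M_{a,y}}{M_{b,y}}\cdot\frac{M_{b,y}}{M_{c,y}}\cdot\frac{M_{c,y}}{M_{a,y}}=e^{(\pm1\pm1\pm1)\varepsilon}$$
for some choice of signs. The exponent is an odd multiple of $\varepsilon$, so this is impossible. ∎

The theorem includes the 0/1 loss $\ell_{\rm bin}(w,x)=d_D(w,x)$ on $\mathcal W=\mathcal X$, which gives [4, Cor. 13]. Its proof also gives more.

**Corollary 3 (Odd cycles).** *For any $d$ and $\ell$, join two secrets when they form a closest pair separated by $\ell$. If this graph has an odd cycle, then no mechanism is universally $\ell$-optimal in $\mathcal T_{\mathcal X,d}$.*

*Proof.* Fix a column of such a mechanism and multiply the ratios of its entries around the cycle. The product is $1$, but by Lem. 1 it is an odd power of $e^\delta$. ∎

## IV. Optimality in Arbitrary Privacy Types

We turn to the three theorems that accompany Thm. 2 in [4].

The normalised columns of a mechanism are its posteriors under the uniform prior. For a private mechanism they lie in the polytope $\Pi$ of probability vectors $v$ with $v_x\le e^{d(x,x')}v_{x'}$ for all $x,x'$. A *kernel mechanism* is one whose normalised columns are linearly independent vertices of $\Pi$. The *convex sum* of mechanisms $K_i$ with probability weights $p_i$ places the matrices $p_iK_i$ side by side. A mechanism $M$ *refines* $C$ if $M=CP$ for a row-stochastic matrix $P$.

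**Theorem 4 (Characterisation; [4, Thm. 3]).** *Each $M\in\mathcal T_{\mathcal X,d}$ refines some convex sum of kernel mechanisms.*

**Theorem 5 (Existence; [4, Thm. 10]).** *Let $|\mathcal X|>1$ and let $a,b$ be a closest pair. The loss $\ell(w,x)=d_D(w,x)$ on $\mathcal W=\{a,b\}$ is monotone in $d$, and it is non-trivial because it separates $a$ and $b$. Some mechanism is universally $\ell$-optimal in $\mathcal T_{\mathcal X,d}$.*

**Remark 1.** This loss has the form in Def. 3 with $\rho=d_D$ and the strictly increasing function $m(t)=t$. So Thm. 2 does need the condition that every secret can be guessed.

**Theorem 6 (Impossibility for all losses at once; [4, Thm. 11]).** *If $|\mathcal X|>2$ then, whatever the metric $d$, no mechanism is universally optimal in $\mathcal T_{\mathcal X,d}$.*

The proof uses two consumers who both want to distinguish a closest pair $a,b$. One has a slight preference for treating a third secret like $a$, and the other for treating it like $b$. No mechanism is optimal for both.

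## V. Examples of Privacy Types

### A. The discrete type on three secrets

Let $e^\varepsilon=2$, and let $R$ be randomised response on $\{a,b,c\}$. Its third column is slack for the pair $a,b$. The construction of Lem. 1 with $\eta=1/2$ gives
$$
R=\begin{pmatrix}1/2&1/4&1/4\\ 1/4&1/2&1/4\\ 1/4&1/4&1/2\end{pmatrix},\qquad
R'=\begin{pmatrix}1/2&1/4&3/16&1/16\\ 1/4&1/2&1/8&1/8\\ 1/4&1/2&1/8&1/8\end{pmatrix}.
$$
For $\ell_{\rm bin}$ and the prior $(1/2,1/2,0)$, the expected loss falls from $12/32$ to $11/32$.

### B. Sum and counting queries

The sum of $N\ge1$ records in $\{0,\dots,r\}$ has secrets $\{0,\dots,Nr\}$ and metric $d(i,j)=\varepsilon\lceil|i-j|/r\rceil$. For $r\ge2$, the secrets $0,1,2$ form a triangle of closest pairs. Cor. 3 then rules out universal $\ell$-optimality for every strictly monotone $\ell$.

For $r=1$ the closest pairs form a path, and there is no obstruction. The Geometric mechanism is tight on consecutive secrets in every column, as Lem. 1 requires.

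### C. Hamming spaces

Over an alphabet of at least three letters, three strings that differ only in one fixed position form a triangle of closest pairs, so Cor. 3 applies again. It does not apply to the binary Hamming cube, whose cycles are all even. Brenner and Nissim [3] do treat even cycles for $\ell_{\rm bin}$, and we do not recover that result.

## VI. Conclusion

The impossibility theorem for strictly monotone losses can be read off a single column of a mechanism. Optimality for all priors forces that column to be tight on every separated closest pair, and no column can be tight all the way around a triangle. The classification of extremal mechanisms is not needed.

## References

[1] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006, pp. 265–284.

[2] A. Ghosh, T. Roughgarden and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1673–1693, 2012.

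[3] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," *SIAM J. Comput.*, vol. 43, no. 5, pp. 1513–1540, 2014. Section numbers refer to arXiv:1008.0256.

[4] N. Fernandes, A. McIver, C. Palamidessi and M. Ding, "Universal optimality and robust utility bounds for metric differential privacy," in *Proc. CSF*, 2022; arXiv:2205.01258. Extended version in *Journal of Computer Security*, 2023.

[5] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *Proc. PETS*, 2013, pp. 82–102.

[6] D. Kifer and B.-R. Lin, "Towards an axiomatization of statistical privacy and utility," in *Proc. PODS*, 2010.

[7] P. Kairouz, S. Oh and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[8] S.-H. Nam, H.-Y. Park and S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

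[9] Z. Zhang, "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562, 2026.

[10] E. Ercan, "Vector balancing in convex order," arXiv:2609.38228, 2026.

[11] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi and G. Smith, *The Science of Quantitative Information Flow*. Springer, 2020.

## Appendix: Results Supporting §IV

### A. Characterisation

The proof follows the two steps of [4], in the linear programming form used in [7], [8].

*Proof of Thm. 4.* Let $V$ be the matrix whose columns are the vertices of $\Pi$. Each column of $M$ is a non-negative combination of these, so $M=VA$ with $A\ge0$. The vector $\lambda$ of row sums of $A$ lies in
$$\Lambda=\{\lambda\ge0:V\lambda=\mathbf 1\}.$$
This set is a polytope, because the coordinates of each of its points sum to $|\mathcal X|$. Normalising the rows of $A$ gives $M=V\operatorname{diag}(\lambda)P$ with $P$ row-stochastic, where any distribution may be used for a zero row.

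Write $\lambda=\sum_ip_i\lambda^i$ as a convex combination of extreme points of $\Lambda$. The columns of $V$ in the support of $\lambda^i$ are linearly independent, since a dependency $z$ among them would give $\lambda^i\pm tz\in\Lambda$ for small $t>0$. So $K_i=V\operatorname{diag}(\lambda^i)$ is a kernel mechanism.

In the convex sum of the $K_i$ with weights $p_i$, merge the outputs labelled by the same vertex. This gives $V\operatorname{diag}(\lambda)$, and applying $P$ then gives $M$. ∎

### B. Existence

Put $\tau=(e^\delta-1)/(e^\delta+1)$, $u=(1+\tau)/2$ and $v=(1-\tau)/2$. For a closest pair $a,b$, the privacy constraints rearrange to
$$|M_{a,y}-M_{b,y}|\le\tau\,(M_{a,y}+M_{b,y}).\tag{3}$$
For $S\subseteq\mathcal X$, let $T_S$ be the binary mechanism [7] with row $(u,v)$ for secrets in $S$ and row $(v,u)$ for the others. It lies in $\mathcal T_{\mathcal X,d}$ because $u/v=e^\delta$.

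The next proof combines the construction of [4] with the usual factorisation through binary randomised response [7].

*Proof of Thm. 5.* The loss is monotone in $d$, with $m$ the indicator of the positive reals. The only best action for $a$ is $a$, and the only best action for $b$ is $b$, so it separates them.

For any $M\in\mathcal T_{\mathcal X,d}$,
$$U_\ell(\pi,M)=1-\pi_a-\pi_b+\sum_y\min(\pi_aM_{a,y},\,\pi_bM_{b,y}).$$
Define
$$P^\pm_y=\frac{M_{a,y}+M_{b,y}}2\pm\frac{M_{a,y}-M_{b,y}}{2\tau}.$$
Both $P^+$ and $P^-$ sum to $1$, and they are non-negative by (3). Since $M_{a,y}=uP^+_y+vP^-_y$ and $M_{b,y}=vP^+_y+uP^-_y$,
$$\min(\pi_aM_{a,y},\pi_bM_{b,y})\ge P^+_y\min(\pi_au,\pi_bv)+P^-_y\min(\pi_av,\pi_bu).$$
Summing over $y$ gives $U_\ell(\pi,M)\ge U_\ell(\pi,T_{\{a\}})$. ∎

### C. Impossibility for all losses at once

*Proof of Thm. 6.* Let $a,b$ be a closest pair, let $c$ be a third secret, and put $\gamma=\tau e^{-d(a,c)}$. Let $g_\pm$ take the values $1,-1,\pm\gamma$ at $a,b,c$, and $0$ elsewhere. Define two losses on $\mathcal W=\{-1,1\}$ by $\ell_\pm(w,x)=1-w\,g_\pm(x)$. For the uniform prior $\pi$ on $\{a,b,c\}$,
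$$U_{\ell_\pm}(\pi,M)=1-\tfrac13G_\pm(M),\qquad G_\pm(M)=\sum_y\big|M_{a,y}-M_{b,y}\pm\gamma M_{c,y}\big|.$$

Let $M\in\mathcal T_{\mathcal X,d}$. Privacy gives (3) and also $\gamma M_{c,y}\le\tau M_{a,y}$. The identity $|s+t|+|s-t|=2\max(|s|,|t|)$ then yields
$$
\begin{aligned}
G_+(M)+G_-(M)&=2\sum_y\max\big(|M_{a,y}-M_{b,y}|,\ \gamma M_{c,y}\big)\\
&\le2\tau\sum_y(M_{a,y}+M_{b,y})=4\tau.
\end{aligned}
$$
So at least one of $G_+(M)$ and $G_-(M)$ is at most $2\tau$. On the other hand, since $u-v=\tau$,
$$G_+(T_{\{a,c\}})=G_-(T_{\{a\}})=|\tau+\gamma u|+|\tau-\gamma v|\ge2\tau+\gamma\tau.$$
For one of the two losses, therefore, a mechanism of the same type has strictly smaller expected loss than $M$. ∎
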